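# Optimal Ensembles of Kernel Predictors Are Hard to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex ensembles of predictors built from $p$ base kernels can be fitted by convex optimization, and their Rademacher complexity grows only as $\sqrt{\log p}$. We ask whether they can also be learned optimally: does some polynomial-time algorithm attain, for every family of base kernels, the minimax risk of that family up to a constant factor? We show that none does, provided that Goldreich's local pseudorandom generator is secure at some polynomial stretch, or that sparse parity with noise is hard. If either assumption holds against slightly superpolynomial time, every polynomial-time algorithm loses a factor of order $\log\log p/\log^* p$. The lower bound applies to algorithms with arbitrary output, to fixed and i.i.d. designs, and already to kernels of rank one. It therefore gives a statistical–computational gap for learning kernels, for convex aggregation, and for linear regression over the $\ell_1$ ball, although empirical risk minimization is easy in all three.

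## 1 Introduction

A user of kernel methods can often list many plausible kernels without knowing which ones suit the task. Cortes, Mohri and Rostamizadeh [6] posed the resulting question as problem ($\mathcal P$): find the best way of learning a predictor from $p$ base kernels. They compared two approaches. One learns a convex combination of the kernels [15]. The other trains a predictor for each kernel and combines them into an *ensemble of kernel predictors* (EKP). For $L_1$ regularization, they showed that both obey the same tight Rademacher bound, of order $\sqrt{\log p/m}$ for a sample of size $m$.

That bound is tight for the least favorable kernels. A given family may be much easier, because its spectra decay or its members are correlated, and the learner can see this from the kernel matrices. A complete answer to ($\mathcal P$) would be an efficient algorithm that does as well as possible *on the family it is given*, that is, one which attains the minimax risk of that family up to a constant.

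There are good reasons to expect such an algorithm. The hypothesis set is convex, least squares over it is tractable, and an inefficient estimator with this guarantee exists for every bounded convex set [17]. We show that, under standard assumptions, there is no efficient one.

**Relationship with sparse regression** Computational lower bounds are known for several estimation problems with hard sparsity constraints [4, 24, 11]. There the parameter set is not convex and fitting the data is itself difficult. The usual remedy is to pass to an $\ell_1$ ball. For kernels of rank one, the set of $L_1$-regularized EKPs is exactly the image of that ball under a design matrix. It is a polytope whose vertices are listed in the input, so one can project onto it and even maximize convex functions over it. Our lower bound concerns this relaxed problem.

**Previous work on optimal learning with several kernels** Fast rates for learning kernels have been derived in terms of the dependence between the kernels [13], for uncorrelated kernels [12], and for incoherent ones [21]. In the rank-one case, optimal rates are known for worst-case or well-conditioned designs [22, 20].

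The closest work is that of Zhang [23], who treats an arbitrary design. His projected nearest neighbor estimator is within $O(\sqrt{\log p})$ of the minimax risk over the $\ell_1$ ball, and a polynomial-time version is within $O(\log p)$. He asked whether the remaining gap is an artifact of the analysis. A recent preprint [25] sharpens the worst-case analysis of that estimator, and efficient near-optimal estimators have been studied for other convex sets [18]. To our knowledge, no earlier result excludes a constant factor for all efficient algorithms.

**Our contribution** We construct families of rank-one kernels, indexed by a size $N$ and a number of layers $L$, with two properties.

- The minimax risk, in total squared error, is $O(N\log^* L)$. This holds unconditionally (Theorem 1).
- Every polynomial-time algorithm has risk $\Omega(NL)$ on some of these families, under either assumption above (Theorem 2).

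The number of layers can be any constant, or of order $\log\log p$ under the stronger form of the assumption. This gives our main result, Theorem 3.

The idea is as follows. Each layer carries a sparse signal whose spikes are too weak to be detected. The spike locations in a layer are encrypted, with keys written into the spike locations of higher layers, and the base kernels list all locally consistent decryptions. Any ensemble that is large in many layers must expose keys, so the whole hypothesis set is statistically almost as simple as a single layer. An efficient learner cannot exploit this. The noise hides the keys in the top layers, which makes the next ciphertext useless, which lets the noise hide the next keys, and so on.

Several ingredients have precedents. The scaling of the layers is that of the critical case for the entropy of convex hulls [9, 16]. Local generators were used to prove hardness of improper learning in [7]. The alternation of statistical and computational steps resembles the analysis of leakage-resilient ciphers [8], and the growing key shares resemble evolving secret sharing [14].

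Section 2 fixes the model and the assumption. Section 3 constructs the kernels and bounds their minimax risk. Section 4 proves the lower bound for efficient algorithms and draws its consequences.

## 2 Learning Scenario

Let $\mathcal X$ be a set of $m$ points. We identify functions on $\mathcal X$ with vectors and write $\|\cdot\|$ for the Euclidean norm. Given positive semidefinite kernels $K_1,\dots,K_p$ with reproducing kernel Hilbert spaces $\mathbb H_1,\dots,\mathbb H_p$, the set of $L_1$-regularized EKPs of [6] is

$$\mathcal E_p^1=\Big\{\sum_{k=1}^p\mu_kh_k:\ \|h_k\|_{\mathbb H_k}\le1,\ \boldsymbol\mu\ge0,\ \sum_{k=1}^p\mu_k=1\Big\}.$$

The radii of the balls have been absorbed into the kernels. When $K_k(x,x')=\phi_k(x)\phi_k(x')$,

$$\mathcal E_p^1=\Big\{\sum_{k=1}^p\theta_k\phi_k:\ \|\boldsymbol\theta\|_1\le1\Big\}.\tag{1}$$

The learner receives the kernel matrices and the labels $y=f+\xi$, where $f\in\mathcal E_p^1$ is unknown and $\xi$ is a standard Gaussian vector. It may be randomized and may return any function $\hat f$. The minimax risk of a set $F$ is

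$$\mathfrak M(F)=\inf_{\hat f}\ \sup_{f\in F}\ \mathrm E\|\hat f-f\|^2 .$$

An algorithm is *$\alpha$-optimal* if, for all large $p$ and every family of $p$ kernels,

$$\sup_{f\in\mathcal E_p^1}\mathrm E\|\hat f-f\|^2\le\alpha(p)\,\mathfrak M(\mathcal E_p^1).\tag{2}$$

Running time is measured against the size of the kernel matrices. A polynomial-time algorithm reads polynomially many digits of $y$. Gaussian variables can be sampled to that precision with exponentially small error in total variation, and we ignore this error.

Logarithms are in base 2, and $\log^*x$ is the number of times the logarithm must be applied to bring $x$ down to at most 1. We write $[n]=\{1,\dots,n\}$.

To state the assumption, fix an integer $d\ge2$, a predicate $P\colon\{0,1\}^d\to\{0,1\}$, a constant $\kappa\in(0,1]$, and an efficiently computable noise rate $\eta(n)\in[0,1/\log n]$. A *challenge* consists of $\lceil n^{1+\kappa}\rceil$ pairs $(I,o)$, where the $I$ are independent uniform ordered $d$-tuples of distinct elements of $[n]$.

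- In a *planted* challenge, one uniform seed $u\in\{0,1\}^n$ is drawn. Each $o$ equals $P(u_I)$, flipped independently with probability $\eta(n)$.
- In a *uniform* challenge, the $o$ are independent fair bits.

**Assumption $\mathrm H(0)$.** *For some choice of $(d,P,\kappa,\eta)$, no randomized polynomial-time algorithm distinguishes planted from uniform challenges with advantage $1/3$ for all large $n$.*

**Assumption $\mathrm H(\epsilon)$, for $0<\epsilon\le1$.** *The same holds for algorithms running in time $2^{(\log n)^{1+\epsilon}}$.*

The case $\eta=0$ is Goldreich's generator on a random hypergraph [10, 2]. A standard candidate is $P(u)=u_1\oplus u_2\oplus u_3\oplus u_4u_5$ with $\kappa<1/2$ [19]. Daniely and Vardi [7] assume such generators for every polynomial stretch, whereas we need only one. The case where $P$ is a parity and $\eta>0$ is the decision form of sparse parity with noise [1, 3]. Either case suffices.

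Below, $C$ and the constants in $O(\cdot)$ depend only on $d$.

## 3 Theoretical Analysis

We bound the minimax risk by showing that every ensemble is nearly supported on a set with a short description. The following standard fact of model selection [5] turns such a description into an estimator. We write $f_J$ for the vector equal to $f$ on $J$ and to zero elsewhere.

**Proposition 1.** *Let $\mathcal J$ be a family of subsets of $\mathcal X$, each of size at most $N$. If every $f\in F$ satisfies $\|f-f_J\|^2\le B$ for some $J\in\mathcal J$, then*

$$\mathfrak M(F)\le2B+32(N+\log|\mathcal J|).$$

*Proof.* Let $\hat f$ be closest to $y$ among the vectors supported on a member of $\mathcal J$. Fix $f$ and its set $J$, and let $Z=\max_{J'\in\mathcal J}\|\xi_{J\cup J'}\|$. From $\|y-\hat f\|\le\|y-f_J\|$ we get

$$\|\hat f-f\|^2-\|f_J-f\|^2\le2\langle\xi,\hat f-f_J\rangle\le2Z\big(\|\hat f-f\|+\|f_J-f\|\big).$$

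Hence $\|\hat f-f\|\le\sqrt B+2Z$. Since $\mathrm E\exp(\|\xi_{J\cup J'}\|^2/4)\le2^N$, Jensen's inequality gives $\mathrm EZ^2\le4(N+\log|\mathcal J|)$. □

### 3.1 A layered family of kernels

Let $L\ge2$ and let $N$ be a power of two. Let $t_0$ be the smallest power of two that is at least $L^4\log N$, and put

$$t_\ell=2^\ell t_0,\qquad N_\ell=N/t_\ell,\qquad\lambda_\ell=\lfloor\sqrt{t_\ell}/4\rfloor,\qquad\ell\in[L].$$

We assume $N\ge t_L$. Note that $\sqrt{t_\ell}/8\le\lambda_\ell\le\sqrt{t_\ell}/4$. The input space is

$$\mathcal X=\big\{(\ell,i,a):\ \ell\in[L],\ i\in[N_\ell],\ a\in\{0,1\}^{t_\ell}\big\}.$$

We call $\ell$ the *layer* of a point, $(\ell,i)$ its *block*, and $a$ its *word*.

Words in higher layers will hold keys for words in lower layers. For $R\subseteq[L]$ with $|R|=d$, let $D(R)=\max R-\min R$, and define $\gamma(D)=2+(d+1)\log(2D)$. For an integer $s\ge0$, an *$s$-link* is a pair $(j,R)$ with $j\in[L]$ and

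$$j\le\min R-\gamma(D(R))-2s.$$

A *link* is a $0$-link. An *equation* is a triple $e=(j,R,b)$, where $(j,R)$ is a link and $b\in[t_j]$. We call $j$ its *target* and say that it *uses* the layers in $R$.

The next lemma shows that links are few enough to be stored, yet present in every large set of layers.

**Lemma 1.** *Let $s\ge0$.*

*(a) At most $4^{-s-1}t_\ell$ equations belong to $s$-links and use layer $\ell$.*

*(b) If $U\subseteq[L]$ and no $s$-link $(j,R)$ has $\{j\}\cup R\subseteq U$, then $|U|\le C(s+\log^*L)$.*

*Proof.* (a) At most $(2D)^{d-1}$ sets $R\ni\ell$ have $D(R)=D$. For each, the sum of $t_j$ over the $s$-links $(j,R)$ is at most $2^{1-\gamma(D)-2s}t_\ell$. The total is at most

$$4^{-s}t_\ell\sum_{D\ge1}\frac1{2(2D)^2}\le4^{-s-1}t_\ell .$$

(b) Suppose that $U$ has diameter $D$ and more than $d$ elements. Remove the set $R$ of its $d$ largest elements. Every remaining element lies strictly between $\min R-\gamma(D)-2s$ and $\min R$, so the new diameter is at most $\max\{2\gamma(D),4s\}$. Now repeat. Since $2\gamma(D)=O(\log 2D)$, after $O(\log^*L)$ steps the remaining set has at most $d$ elements or has diameter $O(s+1)$. Each step removes $d$ elements. □

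In the words of layer $\ell$, reserve one distinct bit position for each equation that uses $\ell$. These are the *key bits*, and $a\langle e\rangle$ denotes the one reserved for $e$. By Lemma 1(a), at least $3t_\ell/4$ positions remain, which we call the *padding*. We write $a[b]$ for the $b$-th bit of $a$, whether key or padding.

An *instance* is a pair $(\pi,z)$. It consists of maps $\pi_\ell\colon[N]\to[N_\ell]$ for $\ell\in[L]$, and a table of bits $z_{c,e}$ indexed by $c\in[N]$ and equations $e$.

A *path* is a tuple $\tau=(c,a_1,\dots,a_L)$ with $c\in[N]$ and $a_\ell\in\{0,1\}^{t_\ell}$. It *visits* the $L$ points $(\ell,\pi_\ell(c),a_\ell)$. It is *admissible* if, for every link $(j,R)$, the identity

$$a_j[b]\oplus P\big((a_\ell\langle e\rangle)_{\ell\in R}\big)=z_{c,e},\qquad e=(j,R,b),\tag{3}$$

fails for at most $t_j/L^3$ values of $b$. The arguments of $P$ are listed by increasing layer.

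There is one base kernel $K_\tau(x,x')=\phi_\tau(x)\phi_\tau(x')$ for each path, where

$$\phi_\tau(x)=\begin{cases}\lambda_\ell N_\ell&\text{if $\tau$ is admissible and visits $x$ in layer $\ell$,}\\0&\text{otherwise.}\end{cases}$$

Thus $m\le p=N2^{t_1+\dots+t_L}\le2^{3t_L}$. The kernel matrices have integer entries and can be computed from $(\pi,z)$ in time polynomial in $p$.

### 3.2 Minimax risk of $L_1$-regularized EKPs

**Theorem 1.** *For every instance $(\pi,z)$,*

$$\mathfrak M(\mathcal E_p^1)\le CN\log^*L.$$

*Proof.* By (1), write $f=\sum_\tau\theta_\tau\phi_\tau$, where the sum is over admissible paths and $\|\boldsymbol\theta\|_1\le1$. Let $w(x)$ be the sum of $|\theta_\tau|$ over the paths visiting $x$, and let $t(x)=t_\ell$ for $x$ in layer $\ell$. The weights in each layer sum to at most 1, and

$$f(x)^2\le N^2w(x)^2/t(x).\tag{4}$$

Let $S=\lceil\log L\rceil$. For $0\le s\le S$, define the increasing sets

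$$H_s=\{x:\ w(x)>2^{-s}t(x)/N\}.$$

Then $|H_s|\le\sum_\ell2^sN/t_\ell\le2^sN/t_0$, and $\sum_{x\in H_s}t(x)\le2^sNL$.

Call a point $x\in H_s$ in layer $j$ *$s$-decodable* if there are an $s$-link $(j,R)$ and an admissible path that visits $x$ and whose points in the layers of $R$ all belong to $H_s$. Let $U_s$ be the set of the other points of $H_s$.

The layers in which a given admissible path visits $U_s$ satisfy the hypothesis of Lemma 1(b). Summing over paths with weights $|\theta_\tau|$ gives

$$\sum_{x\in U_s}w(x)\le C(s+\log^*L).\tag{5}$$

Let $J$ consist of $H_0$ and all points that are $s$-decodable for some $s\le S$. Then $|J|\le|H_S|\le N$. We bound the approximation error and the description length of $J$.

*Approximation error.* By (4), the points outside $H_S$ contribute at most $2^{-S}N\sum_xw(x)\le N$ to $\|f-f_J\|^2$. For any other point $x\notin J$, let $s$ be the least index with $x\in H_s$. Then $s\ge1$ and $x\in U_s$. Since $x\notin H_{s-1}$, (4) gives $f(x)^2\le2^{1-s}Nw(x)$. By (5),

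$$\|f-f_J\|^2\le N+CN\sum_{s\ge1}2^{1-s}(s+\log^*L)=O(N\log^*L).$$

*Description.* For each $s$, list the points of $H_s$ by decreasing layer. Each entry gives the layer, says whether the point is $s$-decodable, and continues as follows.

- For $x\in U_s$ with $s\ge1$, it gives the key bits of $x$ that belong to $s$-links. For $x\in U_0$, it gives $x$ in full.
- For an $s$-decodable $x$, choose a link $(j,R)$ and a path $(c,a_1,\dots,a_L)$ witnessing this. The entry gives $c$, pointers to the $d$ earlier entries for the points of the path in the layers of $R$, and the set of $b$ for which (3) fails on this link.

A reader who knows the instance can process the list in order. Inductively, the reader knows the key bits belonging to $s$-links of every earlier point. For an $s$-decodable entry, (3) then determines the whole word $a_j$, and $\pi_j(c)$ determines the block. So the lists determine $J$.

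*Length.* There are at most $4LN/t_0$ entries in all. Layers, flags, indices, pointers and list terminators take $O(\log N)$ bits each, hence $O(N)$ bits in total.

A set of failures in layer $j$ has at most $t_j/L^3$ elements and takes $O(1+t_jL^{-3}\log L)$ bits. Since $\sum_s\sum_{x\in H_s}t(x)\le4L^2N$, these sets also take $O(N)$ bits in total.

Finally, by Lemma 1(a), the definition of $H_s$ and (5), the number of word bits recorded for points of the sets $U_s$ is at most

$$\sum_s4^{-s}\sum_{x\in U_s}t(x)\le N\sum_s2^{-s}\sum_{x\in U_s}w(x)=O(N\log^*L).$$

As $f$ varies, $J$ therefore takes at most $2^{O(N\log^*L)}$ values. Proposition 1 completes the proof. □

The theorem uses no property of the predicate $P$ or of the table $z$. This matters in the next section, where it is needed both for tables that encrypt a signal and for tables that are purely random.

## 4 Polynomial-Time Learning Algorithms

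Throughout this section, $n$ is large, $N$ is the largest power of two not exceeding $n^{1-\kappa/(2d)}$, and $2\le L\le\log\log n$. In particular, $t_L$ and the number $Q$ of equations are polylogarithmic in $n$.

Define a distribution $\mathcal D_L$ on triples $(\pi,z,y)$ as follows. Draw all values $\pi_\ell(c)$, and one word $a_{\ell,i}$ for each block, independently and uniformly. For $c\in[N]$, let

$$\tau_c=(c,a_{1,\pi_1(c)},\dots,a_{L,\pi_L(c)}).$$

Let $z_{c,e}$ be the left-hand side of (3) evaluated on $\tau_c$, flipped independently with probability $\eta(n)$. Define

$$f^\star(\ell,i,a_{\ell,i})=\lambda_\ell\,|\pi_\ell^{-1}(i)|/t_\ell,$$

let $f^\star$ vanish elsewhere, and put $y=f^\star+\xi$ with independent standard Gaussian noise.

In each layer, the numbers $|\pi_\ell^{-1}(i)|/t_\ell$ have average 1. By the Cauchy–Schwarz inequality,

$$\|f^\star\|^2\ge\sum_\ell\lambda_\ell^2N_\ell\ge NL/64.\tag{6}$$

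Since $\eta(n)L^3\to0$, a Chernoff bound shows that a given $\tau_c$ has more than $t_j/L^3$ failures on a given link with probability at most $2^{-t_j/L^3}\le N^{-2}$. There are at most $L^{d+1}$ links. Hence, with probability $1-o(1)$, all the paths $\tau_c$ are admissible, and in that case

$$f^\star=\frac1N\sum_{c=1}^N\phi_{\tau_c}\in\mathcal E_p^1.\tag{7}$$

Let $\mathcal D_0$ be the distribution in which $\pi$ and $z$ are uniform, $y=\xi$, and the three are independent. We show that $\mathcal D_L$ and $\mathcal D_0$ cannot be told apart efficiently. The statistical step is a standard second-moment calculation.

**Lemma 2.** *Let $v$ be uniform on a fixed set of at least $2^{3t/4}$ standard basis vectors, and let $0\le\lambda\le\sqrt t/2$. The total variation distance between the laws of $\lambda v+\xi$ and $\xi$ is at most $2^{-t/6}$.*

*Proof.* With $v'$ an independent copy of $v$, the $\chi^2$-divergence is

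$$\mathrm E\exp(\lambda^2\langle v,v'\rangle)-1\le2^{-3t/4}\exp(t/4)\le2^{-t/3}.$$

The total variation distance is at most its square root. □

**Proposition 2.** *Suppose that, for all large $n$, a test running in time $T$ accepts $\mathcal D_L$ with probability at least $2/3$ higher than $\mathcal D_0$. Then planted and uniform challenges can be distinguished with advantage $1/3$, for all large $n$, in time $(T+\mathrm{poly}(n,m))\,\mathrm{polylog}(n)$.*

*Proof.* For $0\le j\le L$, obtain $\mathcal D_j$ from $\mathcal D_L$ by two changes: replace all table entries with target above $j$ by independent fair bits, and remove the signal from all layers above $j$. This agrees with the definitions of $\mathcal D_L$ and $\mathcal D_0$. Obtain $\mathcal D_j'$ from $\mathcal D_j$ by also replacing the entries with target $j$. We follow the chain

$$\mathcal D_L,\ \mathcal D_L',\ \mathcal D_{L-1},\ \mathcal D_{L-1}',\ \dots,\ \mathcal D_1',\ \mathcal D_0 .$$

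*From $\mathcal D_j'$ to $\mathcal D_{j-1}$.* Under $\mathcal D_j'$, the table does not depend on the padding of the words in layer $j$. Indeed, entries with target at least $j$ have been replaced, and entries with a lower target involve layer $j$ only through key bits.

Condition on everything except these paddings and the Gaussian noise in layer $j$. The blocks of that layer are then independent. Lemma 2 applies to the block $(j,i)$ whenever $|\pi_j^{-1}(i)|\le2t_j$, which fails with probability at most $\exp(-t_j/3)$. Summed over $j$, the total variation distances between $\mathcal D_j'$ and $\mathcal D_{j-1}$ are therefore at most

$$\sum_jN_j\big(2^{-t_j/6}+\exp(-t_j/3)\big)=o(1),$$

because $t_0\ge16\log N$.

*From $\mathcal D_j$ to $\mathcal D_j'$.* Replace the columns $(z_{c,e})_{c\in[N]}$ with target $j$ one at a time, in a fixed order. Let $\delta_e$ be the signed decrease in acceptance probability when column $e$ is replaced. By the previous step, the sum of $\delta_e$ over all $Q$ equations is at least $1/2$ for large $n$.

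Fix $e=(j,R,b)$, and consider the key bits $a_{\ell,i}\langle e\rangle$ for $\ell\in R$ and $i\in[N_\ell]$. Just before column $e$ is replaced, *these bits affect that column and nothing else*. They lie in layers above $j$, which carry no signal. The entries that encrypted them have targets above $j$ and have already been replaced. They are keys for no other equation.

We may thus let them be part of the unknown seed of a challenge. Choose disjoint sets $V_\ell\subseteq[n]$ for $\ell\in R$, with $|V_\ell|=N_\ell$, and identify $V_\ell$ with $[N_\ell]$. Take the first $N$ pairs $(I_c,o_c)$ of the challenge with $I_c\in\prod_{\ell\in R}V_\ell$. Set

$$(\pi_\ell(c))_{\ell\in R}=I_c,\qquad z_{c,e}=a_{j,\pi_j(c)}[b]\oplus o_c ,$$

and generate everything else as the current hybrid prescribes. A planted challenge yields the distribution just before column $e$ is replaced, and a uniform challenge yields the one just after.

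Call it a *trial* to choose $e$ uniformly, carry out this construction, and run the test. The acceptance probability of a trial is at least $1/(2Q)$ higher in the planted case than in the uniform case.

*Amplification.* Perform $400Q^2$ trials with pairwise disjoint sets $V_\ell$. There is room for them, since $400Q^2dN\le n$. For each trial, the expected number of suitable pairs is at least

$$n^{1+\kappa}\Big(\frac N{t_Ln}\Big)^d\ge\frac{n^{1+\kappa/2}}{(2t_L)^d}\ge2N.$$

So all trials find enough pairs with probability $1-o(1)$. Distinct trials use disjoint seed bits and disjoint pairs. Up to $o(1)$ in total variation, they are therefore independent and have the law described above.

Perform another $400Q^2$ trials on a self-generated uniform challenge. Answer "planted" if the first acceptance frequency exceeds the second by at least $1/(4Q)$. The difference of frequencies has variance at most $1/(800Q^2)$. By Chebyshev's inequality, the answer is wrong with probability at most $1/50+o(1)$ in either case. □

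**Theorem 2.** *Assume $\mathrm H(0)$ and let $L\ge2$ be constant, or assume $\mathrm H(\epsilon)$ and let $L=\lfloor\frac\epsilon2\log\log n\rfloor$. For every polynomial-time algorithm and infinitely many $n$, there are an instance and a target $f\in\mathrm{conv}(\{0\}\cup\{\phi_\tau\}_\tau)$ such that*

$$\mathrm E\|\hat f-f\|^2\ge NL/2048 .$$

*Proof.* Suppose that, for all large $n$, the risk is smaller than this on every instance and every such target. Given $(\pi,z,y)$, build the kernels, run the algorithm, and accept if $\|\hat f\|\ge\sqrt{NL}/16$.

For each fixed instance and target, Markov's inequality gives $\|\hat f-f\|<\sqrt{NL}/16$ with probability at least $7/8$. Under both $\mathcal D_0$ and $\mathcal D_L$, the noise is independent of the instance and the target, so this bound applies conditionally on them.

Under $\mathcal D_0$ the target is zero, and the test accepts with probability at most $1/8$. Under $\mathcal D_L$, by (6) and (7), it accepts with probability at least $7/8-o(1)$.

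Proposition 2 now gives a distinguisher running in time $\mathrm{poly}(n,p)$, where

$$\log p\le3t_L=O(2^LL^4\log n).$$

For constant $L$, this time is polynomial in $n$. For $L=\lfloor\frac\epsilon2\log\log n\rfloor$, it is at most $2^{(\log n)^{1+\epsilon}}$ for large $n$. In both cases the assumption is contradicted. □

**Theorem 3.** *(i) Under $\mathrm H(0)$, no polynomial-time algorithm is $\alpha$-optimal for a constant $\alpha$.*

*(ii) Under $\mathrm H(\epsilon)$, there is a constant $c_0>0$, depending only on $d$ and $\epsilon$, such that no polynomial-time algorithm is $\alpha$-optimal for*

$$\alpha(p)=c_0\,\frac{\log\log p}{\log^*p}.$$

*Both statements hold already for kernels of rank at most one. They remain true if any fixed power of $\log p$ is added to the right-hand side of (2).*

*Proof.* On our instances, every fixed power of $\log p$ is $o(N)$. By Theorem 1, an $\alpha$-optimal algorithm has risk at most $C\alpha(p)N\log^*L+o(N)$ on all of them, with or without the additive term. Theorem 2 then forces

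$$\alpha(p)\ge\frac L{4096\,C\log^*L}$$

for infinitely many $n$. Part (i) follows by taking $L$ to be a large constant. For part (ii), $\log\log p\le2\log\log n$ for large $n$. Hence $L\ge\frac\epsilon5\log\log p$, while $\log^*L\le\log^*p$. □

The same obstruction appears in the usual statistical learning scenario, even when the input distribution is known.

**Corollary 1.** *Theorem 3 also holds when the learner receives the kernel matrices on $\mathcal X$ and an i.i.d. sample with uniform inputs and standard Gaussian label noise, the minimax risk being defined for that sample. The kernels may be taken to satisfy $K_k(x,x)\le1$.*

*Proof.* Divide our kernels by $2m$, so that the targets become $f/\sqrt{2m}$. The new kernels are bounded by 1, since $\phi_\tau\le N$ and $m\ge2^{t_L}\ge N^2$. Draw $m^2$ examples. Except with probability $2m\exp(-m/8)$, every point is drawn between $m/2$ and $2m$ times. On the exceptional event, both procedures below output zero, at a cost exponentially small in $m$.

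Averaging $m/2$ labels at each point and multiplying by $\sqrt{m/2}$ gives $f/2+\xi$. Apply the estimator of Theorem 1 to this vector and rescale. The i.i.d. minimax risk is therefore $O(N\log^*L)/m$.

Conversely, given $y=f+\xi$, draw independent standard Gaussians $\zeta_1,\dots,\zeta_{2m}$ for each point $x$, and let $\bar\zeta$ be their average. The variables $y(x)/\sqrt{2m}+\zeta_i-\bar\zeta$ are independent Gaussians with mean $f(x)/\sqrt{2m}$ and variance 1. They provide enough labels to simulate the i.i.d. sample.

Run an $\alpha$-optimal i.i.d. learner on this sample and multiply its output by $\sqrt{2m}$. The result is a polynomial-time algorithm with risk $O(\alpha N\log^*L)$ on our instances, and we conclude as in Theorem 3. The optional additive term is rescaled by $1/(2m)$ along with the risks. □

**Relationship with two-stage ensembles.** Regard the functions $\phi_\tau$ and the zero function as base predictors supplied by a first stage. The targets in Theorem 2 lie in their convex hull, and Theorem 1 bounds the minimax risk of that hull. The gap therefore already arises in the second stage of [6], which is convex aggregation of known predictors.

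**Relationship with learning kernel algorithms.** For rank-one kernels, the unit ball of $\sum_k\mu_kK_k$ consists of the functions $\sum_k\sqrt{\mu_k}\,v_k\phi_k$ with $\|\mathbf v\|_2\le1$. By the Cauchy–Schwarz inequality and the choice $\mu_k\propto|\theta_k|$, the union of these balls over the simplex is the set (1). Theorem 3 thus applies to the hypothesis set used for learning kernels. No efficient choice of regularizer, tuning rule or preprocessing of the kernels avoids it.

**Relationship with $\ell_1$-constrained regression.** By (1), Theorem 3 also concerns prediction with $\|\boldsymbol\theta\|_1\le1$ and an arbitrary design. The factor $O(\log p)$ in the polynomial-time guarantee of [23] cannot be replaced by a constant, by that estimator or any other.

## 5 Conclusion

Under standard cryptographic assumptions, the statistically best way of learning with $p$ base kernels cannot be matched within a constant factor in polynomial time. This holds although the hypothesis set is convex and the data are easy to fit. In our construction, the hard part is finding the short descriptions that make the set statistically small.

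The result is conditional and concerns worst-case families of kernels. Some assumption is needed for these families, since the estimator of Theorem 1 can be implemented as a search over short descriptions, which would be efficient if $\mathrm P=\mathrm{NP}$. The factor $\log^*p$ comes from Lemma 1(b), and we have not determined whether it can be removed.
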